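# Escape-Height Laws for Learning-Rate Schedules in the SGD Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Opt-Laws (Xie et al., 2024) describe the effect of a learning-rate (LR) schedule on escape from a basin through $\int\eta'^2$, a feature obtained by linearizing the SGD diffusion at a minimum. We remove the linearization and ask how far above its initial value the diffusion can drive an $L$-smooth loss. For constant noise covariance $\Sigma\succ0$ and every schedule of bounded variation, we prove a non-asymptotic bound with two terms and an exponential tail. One term is the total rise of the schedule times a logarithm. The other is $\int\eta^2$ times the squared Bures distance of $\Sigma$ from isotropy.

We match both terms with schedule-dependent losses on which the diffusion starts at a global minimizer. For isotropic noise and cycles of a fixed continuous shape ending at zero, the first term is attained with its leading constant as the dimension and cycle length grow, even for a number of cycles exponential in the dimension. For any fixed anisotropic $\Sigma$ and continuous shape, the second term is attained up to an absolute constant on long horizons.

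## 1 Introduction

A training run must commit to an LR schedule before its outcome is known, so it is useful to know which statistics of a schedule matter. Xie et al. (2024) propose two, both motivated by stochastic differential equations (SDEs). The area $\int\eta$ measures progress toward stationarity. The roughness $\int\eta'^2$ measures the risk of remaining trapped near a local minimum.

Their escape analysis replaces the diffusion by its Gaussian approximation at the minimum. That process lives in a single quadratic well and has no barrier to cross. For the nonlinear diffusion, the Itô computation behind their convergence theorem shows only that the expected loss rises by at most a multiple of $L\operatorname{Tr}\Sigma\int\eta^2$, which is linear in the horizon. The classical Arrhenius picture suggests instead that the barriers within reach grow logarithmically.

We determine how far these estimates can be improved. The quantity we study is the *escape height* of a schedule: the largest increase in loss that it produces with probability at least one half, on any $L$-smooth loss. Throughout, the noise covariance is constant and positive definite. Our contributions are the following.

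- **An upper bound for the nonlinear diffusion.** Theorem 1 covers every schedule of bounded variation, with explicit constants. It replaces $\operatorname{Tr}\Sigma$ in the linear term by $\min_s\|\Sigma^{1/2}-sI\|_F^2$, at the cost of a logarithmic term governed by the total rise $V$ of the schedule.
- **The exact leading constant for isotropic noise.** Take cycles of length $\tau$ with a fixed continuous shape ending at zero. When the dimension $N$ and $L\tau$ are large, the escape height is asymptotically $\frac14\eta_0\operatorname{Tr}\Sigma\cdot V\log(L\tau)$, where $\eta_0$ is the LR scale. This holds for up to $(L\tau)^{cN}$ cycles (Theorem 2). It also identifies an asymptotically optimal schedule under a budget on $\int\eta'^2$ (Corollary 1).
- **The exact order for anisotropic noise.** For a fixed continuous shape and fixed $\Sigma$, any departure from isotropy makes the escape height linear in the horizon. Theorem 3 determines the rate up to an absolute constant.

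**Roadmap.** Earlier work is discussed in Sec. 2. Sec. 3 states the law, Sec. 4 gives the matching constructions, and Sec. 5 compares schedules. All proofs are in Appendix A, and Appendix B records the scope of the results.

## 2 Related Work

### 2.1 Escape Analysis via SDEs

Annealing theory relates the depth of the wells of a fixed loss to the cooling rate needed to leave them (Hajek, 1988; Holley et al., 1989). Azizian et al. (2025) obtain sharp large-deviation estimates for constant-step SGD. Ozgul et al. (2026) prove an exponential benefit of LR decay on a class of block-separable losses. These results depend on the barrier structure of the loss, whereas our upper bound uses only its smoothness constant.

Zhu et al. (2019) measure escape by the expected increase in loss. Under a quadratic approximation, they show that anisotropic noise aligned with the Hessian enlarges it. Chaudhari and Soatto (2018) observe that anisotropic noise sustains probability currents. We bound how much loss such currents can accumulate.

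### 2.2 Brownian Engines and Ratchets

The mechanisms in our constructions come from physics. A particle can be lifted against a load by two heat baths (Feynman et al., 1963) or by an oscillating temperature (Reimann et al., 1996; Berger et al., 2009).

The closest quantitative results concern engines whose potential is varied by an external controller. Schmiedl and Seifert (2008) and Fu et al. (2020) express the work of a cycle as a temperature gap times an entropy change, minus a transport cost. This suggests the form of our first term. Fu et al. (2020, 2022) bound the power under a constraint on the gradient of the potential, the latter for general periodic temperatures. Movilla Miangolarra et al. (2021) treat anisotropic temperatures with quadratic potentials. The preprint arXiv:2612.36089 bounds the short-period power of an anisotropic engine through the regularity of its driving force.

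In our setting the constraint is on curvature, and the upper bound controls the tail of the running maximum. Our lower bounds must also work without a controller, because the loss does not change with time. To our knowledge, the bound of Theorem 1 and its sharpness are new.

## 3 The Escape-Height Law

### 3.1 Optimization Model

Following Xie et al. (2024), we model SGD in $\mathbb R^N$ by

$$
dX_t=-\eta(t)\nabla f(X_t)\,dt+\sqrt{\eta_0}\,\eta(t)\,\Sigma^{1/2}dW_t,\qquad X_0=x_0,\quad 0\le t\le T. \tag{SGD-SDE}
$$

**Assumption 1 ($L$-smoothness).** The loss $f$ is bounded below and $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Constant Covariance).** The matrix $\Sigma$ is constant, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_N^2>0$.

Xie et al. likewise take the population covariance to be constant, and their escape analysis freezes the empirical covariance at the minimum.

A *schedule* is a function $\eta:[0,T]\to[0,\infty)$ of bounded variation with positive integral. Write $\eta_{\max}=\sup\eta$ and

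$$
A=\int_0^T\eta\,dt,\qquad Q=\int_0^T\eta^2\,dt,\qquad V=\eta(0)+\text{(upward variation of $\eta$)}.
$$

We call $V$ the *total rise*. A warmup followed by a decay has $V=\eta_{\max}$. The noise is summarized by

$$
\mathfrak a(\Sigma)=\sum_{i=1}^N(\sigma_i-\bar\sigma)^2,\qquad \bar\sigma=\frac1N\sum_{i=1}^N\sigma_i,\qquad \kappa=\frac{\operatorname{Tr}\Sigma}{N(\det\Sigma)^{1/N}}.
$$

Here $\mathfrak a(\Sigma)=\min_s\|\Sigma^{1/2}-sI\|_F^2$ is the squared Bures distance from $\Sigma$ to the isotropic covariances.

The **escape height** $\mathcal H(\eta)$ is the supremum of all $h$ for which some $f$ satisfying Assumption 1 and some $x_0$ give

$$
\mathbb P\Big[\max_{t\le T}f(X_t)\ge f(x_0)+h\Big]\ge\tfrac12 .
$$

### 3.2 The Upper Bound

The law is

$$
H=\underbrace{\frac{\eta_0\operatorname{Tr}\Sigma}{4}\,V\left[7+\log\Big(1+\frac{4\kappa LQ}{V}\Big)\right]}_{\text{variation of the schedule}}+\underbrace{\eta_0L\,\mathfrak a(\Sigma)\,Q}_{\text{anisotropy of the noise}}. \tag{1}
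$$

**Theorem 1 (Escape Bound).** *Suppose Assumptions 1 and 2 hold, and let $\beta=\eta_0\eta_{\max}\sigma_1^2$. For every schedule, every $x_0$ and every $t\le T$,*

$$
\mathbb E\exp\Big(\frac{f(X_t)-f(x_0)}{\beta}\Big)\le e^{H/\beta}. \tag{2}
$$

*Moreover, for every $h$,*

$$
\mathbb P\Big[\max_{t\le T}f(X_t)\ge f(x_0)+h\Big]\le e\,(1+NLA)\,e^{-(h-H)/\beta}. \tag{3}
$$

*In particular, $\mathcal H(\eta)\le H+\beta\log\big(2e(1+NLA)\big)$.*

**Discussion.** Eqn. (3) is an Arrhenius bound for a time-inhomogeneous diffusion. It bounds the probability of leaving any region around $x_0$ whose boundary lies at least $h$ above $f(x_0)$, whatever the landscape inside.

The proof uses a modified free energy. Ordinary entropy has unbounded range, so it cannot control the effect of a change in LR. We use a truncated version of the entropy gained under Gaussian smoothing, at a scale that moves with the LR.

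## 4 Lower Bounds behind the Law

A *shape* is a continuous function $\phi:[0,1]\to[0,\infty)$ of bounded variation that is not identically zero.

### 4.1 Climbing by Schedule Variation

**Theorem 2 (Isotropic Noise).** *Fix a shape $\phi$ with $\phi(1)=0$ and fix $\delta\in(0,1)$. There are $c,N_0,\tau_0>0$, depending only on $\phi$ and $\delta$, with the following property. Let $\Sigma=\sigma^2I$, let $\eta$ consist of $k$ consecutive copies of $\phi(\cdot/\tau)$, and suppose*

$$
N\ge N_0,\qquad L\tau\ge\tau_0,\qquad 1\le k\le(L\tau)^{cN}. \tag{4}
$$

*Put $H_*=\frac14\eta_0N\sigma^2\,V\log(L\tau)$. Then*

$$
(1-\delta)H_*\le\mathcal H(\eta)\le(1+\delta)H_*.
$$

*Furthermore, there are an $L$-smooth $f$ and a global minimizer $x_0$ of $f$ such that $f(X_T)\ge f(x_0)+(1-\delta)H_*$ with probability at least $1-(L\tau)^{-cN}$.*

**Discussion.** In the construction, $N-1$ coordinates spread out while the LR is high and contract while it is low. Their radius changes by a factor of nearly $\sqrt{L\tau}$, so their entropy changes by nearly $\frac N2\log(L\tau)$. The remaining coordinate stores the resulting work as loss. Short downhill ramps keep it from sliding back.

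### 4.2 Climbing by Anisotropic Noise

**Theorem 3 (Anisotropic Noise).** *There is an absolute constant $c_*>0$ with the following property. Fix $N$, $L$, $\eta_0$, a shape $\phi$, and a matrix $\Sigma\succ0$ that is not a multiple of $I$. For $\eta(t)=\phi(t/T)$,*

$$
c_*\,\mathfrak a(\Sigma)\le\liminf_{T\to\infty}\frac{\mathcal H(\eta)}{\eta_0LQ}\le\limsup_{T\to\infty}\frac{\mathcal H(\eta)}{\eta_0LQ}\le\mathfrak a(\Sigma).
$$

*Furthermore, for each large $T$ there are an $L$-smooth $f$ and a global minimizer $x_0$ of $f$ such that $f(X_T)\ge f(x_0)+c_*\eta_0L\,\mathfrak a(\Sigma)\,Q$, with probability tending to one as $T\to\infty$.*

**Discussion.** For a fixed shape and covariance, Theorems 1 and 3 give a dichotomy. The escape height is $O(\log T)$ if $\Sigma$ is isotropic and $\Theta(T)$ otherwise. When $\mathfrak a(\Sigma)$ is comparable to $\operatorname{Tr}\Sigma$, the Itô estimate $\mathbb Ef(X_T)-f(x_0)\le\frac12\eta_0L\operatorname{Tr}\Sigma\cdot Q$ has the right order. This remains true for a run that starts at a global minimizer and cools down to zero.

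## 5 Insights into LR Schedule Effects

### 5.1 Warmup and Cooldown

In the regime of Theorem 2, all single-peak shapes with the same peak and duration have the same escape height to leading order. This includes linear decay, cosine decay and warmup–stable–decay, with any fixed phase fractions. Their values of $\int\eta'^2$ can differ by arbitrarily large factors. Under the anisotropic noise of Theorem 3, the relevant statistic is $\int\eta^2$.

### 5.2 The Role of $\int\eta'^2$

Theorem 3 of Xie et al. (2024) considers a cooldown from $\eta_{\max}$ to zero. For the linearized process, it bounds $\mathbb P[\|X_T-x^*\|^2\le\varepsilon]$ by $O\big((\varepsilon\int\eta'^2/(\eta_{\max}^4\operatorname{Tr}\Sigma))^{1/2}\big)$.

The implied constant cannot be uniform in $T$. Take $f(x)=x^2/2$, $x_0=0$ and $\eta(t)=1-t/T$, for which the linearization is exact. Then $\int\eta'^2=1/T$, while

$$
\mathbb EX_T^2=\eta_0\sigma^2\int_0^T(s/T)^2e^{-s^2/T}\,ds=O(T^{-1/2}).
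$$

So the trapping probability tends to one while $\int\eta'^2$ tends to zero.

For escape height, a larger budget on $\int\eta'^2$ permits higher climbs, and we can determine the trade-off.

**Corollary 1 (Roughness Budget).** *Let $\Sigma=\sigma^2I$ and fix $\bar\eta>0$ and $\delta\in(0,1)$. Assume (4), with suitable constants depending on $\bar\eta$ and $\delta$. Put $T=k\tau$, $\mathcal E=4k\bar\eta^2/\tau$, and*

$$
H_{\mathcal E}=\tfrac18\,\eta_0N\sigma^2\sqrt{T\mathcal E}\,\log(L\tau).
$$

*Every absolutely continuous schedule with $\eta\le\bar\eta$, $\eta(0)=\eta(T)=0$ and $\int\eta'^2\le\mathcal E$ satisfies $\mathcal H(\eta)\le(1+\delta)H_{\mathcal E}$. The schedule of $k$ symmetric triangles of height $\bar\eta$ meets these constraints and satisfies $\mathcal H(\eta)\ge(1-\delta)H_{\mathcal E}$.*

This extremal schedule is the triangular policy of Smith (2017).

## 6 Conclusion

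For the SGD diffusion with constant, positive definite covariance, we bounded the worst-case escape height by two terms. One comes from the total rise of the schedule and the other from the anisotropy of the noise. In the regimes of Theorems 2 and 3, the first cannot be improved even in its leading constant, and the second can be improved by at most an absolute factor.

## Appendix A. Theory Supplement

All proofs use the time variable $u=\int_0^t\eta\in[0,A]$. Intervals on which $\eta=0$ can be omitted, since the process is frozen there. In an eigenbasis of $\Sigma$, the dynamics and their generator become

$$
dX_i=-\partial_if\,du+\sqrt{2\theta_i}\,dB_i,\qquad \mathcal L=-\nabla f\cdot\nabla+\sum_i\theta_i\partial_i^2,\qquad \theta_i=\tfrac12\eta_0\sigma_i^2\eta .
$$

### A.1 Proof of Theorem 1

**Step 1: Regularization.** It suffices to treat a smooth positive $\eta$, a smooth periodic $f$ with $\nabla^2f\preceq LI$, and any $\beta\ge2\max_{i,u}\theta_i(u)$.

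To see this, extend $\eta$ by zero, mollify it and add $\epsilon$. This raises $V$ and $\eta_{\max}$ by at most $\epsilon$, and the result converges to $\eta$ in $L^2$ as $\epsilon\to0$. Next, mollify $f$ and add $\epsilon\|x\|^2$. Compose the result with a smooth concave function that is the identity below $1/\epsilon$ and is eventually constant. The new loss has Hessian at most $(L+2\epsilon)I$. It is constant outside a compact set, so it extends periodically from a large cube.

These losses converge to $f$ locally in $C^1$. By Gronwall's inequality and localization, the diffusions converge uniformly on $[0,T]$ in probability. Since $H$ is continuous in its arguments and increasing in $V$, Fatou's lemma transfers (2) and (3) to the limit.

We now work on a torus. All densities below are smooth and positive, so differentiation and integration by parts are justified.

**Step 2: A control representation.** We use the logarithmic transformation of Fleming (1978). Fix $\bar u\le A$ and let

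$$
\Psi(u,x)=\beta\log\mathbb E\big[e^{f(X_{\bar u})/\beta}\mid X_u=x\big].
$$

Then $\partial_u\Psi+\mathcal L\Psi+\beta^{-1}\sum_i\theta_i(\partial_i\Psi)^2=0$. Let $Y$ be the diffusion with the extra drift $b_i=2\theta_i\partial_i\Psi/\beta$, started from any smooth positive density. For the rest of this proof, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb P)$. Itô's formula gives

$$
\mathbb E\Psi(0,Y_0)=\mathbb Ef(Y_{\bar u})-\int_0^{\bar u}\sum_i\frac{\beta}{4\theta_i}\|b_i\|^2\,du. \tag{5}
$$

We will show that the right side is at most $\mathbb Ef(Y_0)+H$. Concentrating the initial density at $x_0$ then proves (2).

**Step 3: The Lyapunov function.** Put

$$
g=\tfrac12\eta_0\bar\sigma^2\eta,\qquad \vartheta=\sum_i\theta_i\ge Ng,\qquad \mu=V/Q,\qquad \rho=g/\mu .
$$

Let $p$ be the density of $Y_u$. Let $p^\rho$ be the density of $Y'=Y_u+\sqrt\rho\,\xi$, where $\xi$ is an independent standard Gaussian vector. Define

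$$
F_i=\partial_if(Y_u),\qquad M_i=-\partial_i\log p(Y_u),\qquad R_i=-\partial_i\log p^\rho(Y'),\qquad P_i=M_i-R_i,
$$

and $J_i=\|M_i\|^2$. Integration by parts gives

$$
\langle M_i,F_i\rangle=\mathbb E\,\partial_i^2f(Y_u)\le L,\qquad R_i=\mathbb E[M_i\mid Y']=\mathbb E[\xi_i/\sqrt\rho\mid Y'].
$$

In particular $P_i\perp R_i$. Taking the best convex combination of the two expressions for $R_i$ gives the inequality of Stam (1959) and Blachman (1965):

$$
\|R_i\|^2\le\frac{J_i}{1+\rho J_i}\le\frac1\rho .
$$

Let $S(p)=-\int p\log p$ and $\Gamma=S(p^\rho)-S(p)$. De Bruijn's identity $\partial_\rho S(p^\rho)=\frac12\sum_i\|R_i\|^2$ yields

$$
0\le\Gamma\le\tfrac12\sum_i\log(1+\rho J_i). \tag{6}
$$

Set $\Gamma_0=\frac N2\log(1+4\kappa L/\mu)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(y)=\min\{1,e^{-2(y-\Gamma_0)/N}\}$, so that $0\le\psi\le\Gamma_0+N/2$ on $[0,\infty)$. Let

$$
\Phi(u)=\mathbb Ef(Y_u)+g\,\psi(\Gamma),\qquad w=g\,\psi'(\Gamma)\in(0,g].
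$$

The density satisfies $\partial_up=-\operatorname{div}(p\nu)$ with $\nu_i=\theta_iM_i-F_i+b_i$. Therefore

$$
\dot\Phi=\sum_i\langle\nu_i,F_i-wP_i\rangle+\dot g\,\psi(\Gamma)+\frac{w\dot\rho}{2}\sum_i\|R_i\|^2 .
$$

Since $w\|R_i\|^2\le\mu$, the last term is at most $\frac N2(\dot g)_+$. Hence

$$
\dot\Phi-\sum_i\frac\beta{4\theta_i}\|b_i\|^2\le(\Gamma_0+N)(\dot g)_++\sum_iG_i, \tag{7}
$$

where $G_i=\langle\nu_i,F_i-wP_i\rangle-\frac\beta{4\theta_i}\|b_i\|^2$.

**Step 4: One coordinate.** Drop the index $i$. Put $U=F-wP$ and $m=1-\theta/\beta\ge\frac12$. Maximizing over $b$ gives

$$
G\le\langle(\theta-w)P+\theta R,\,U\rangle-m\|U\|^2 .
$$

The constraint $\langle M,F\rangle\le L$ reads $L-\langle P+R,U\rangle-w\|P\|^2\ge0$. Add $\lambda\ge0$ times this quantity and maximize over $U$, using $P\perp R$. With

$$
a=\theta(1-w/\beta)\in[\theta/2,\theta],\qquad c=mw\in[w/2,w],\qquad a-c=\theta-w,
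$$

the result is

$$
G\le\lambda L+\frac{(\lambda-a-c)^2-4ac}{4m}\|P\|^2+\frac{(\theta-\lambda)^2}{4m}\|R\|^2. \tag{8}
$$

We will also use $\theta-a-c=-w(1-2\theta/\beta)\in[-w,0]$.

*Case $\Gamma\le\Gamma_0$.* Here $w=g$. Choose

$$
\lambda=(\sqrt a-\sqrt c)^2=\frac{(\theta-g)^2}{(\sqrt a+\sqrt c)^2}\le2(\sqrt\theta-\sqrt g)^2 .
$$

The coefficient of $\|P\|^2$ in (8) vanishes. Also $\theta-\lambda\in[-w,2\sqrt{\theta w}]$, so the last term is at most $\frac\mu2(g+4\theta)$. Summing over coordinates,

$$
\sum_iG_i\le2L\sum_i(\sqrt{\theta_i}-\sqrt g)^2+\tfrac52\mu\vartheta. \tag{9}
$$

*Case $\Gamma>\Gamma_0$.* Choose $\lambda=a+c\le\theta+g$. The coefficient of $\|P\|^2$ is $-aw\le-\theta w/2$, and the last term of (8) is at most $\mu g/2$. Using $\|P_i\|^2\ge(1+\rho J_i)/\rho-2/\rho$, we obtain

$$
\sum_iG_i\le2L\vartheta+\tfrac32\mu\vartheta-\frac{w}{2\rho}\sum_i\theta_i(1+\rho J_i).
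$$

By the AM–GM inequality and (6), the last sum is at least $(\vartheta/\kappa)e^{2\Gamma/N}$. Since $w/\rho=\mu e^{-2(\Gamma-\Gamma_0)/N}$, the subtracted term is at least $\frac{\mu\vartheta}{2\kappa}e^{2\Gamma_0/N}\ge2L\vartheta$. Thus (9) holds in this case too.

**Step 5: Integration.** We have $\Phi(\bar u)\ge\mathbb Ef(Y_{\bar u})$ and $\Phi(0)\le\mathbb Ef(Y_0)+(\Gamma_0+N)g(0)$. Integrate (7), using (9) and $du=\eta\,dt$. The right side of (5) is then at most

$$
\mathbb Ef(Y_0)+\tfrac12\eta_0\bar\sigma^2(\Gamma_0+N)V+\tfrac54\mu\eta_0\operatorname{Tr}\Sigma\cdot Q+\eta_0L\,\mathfrak a(\Sigma)\,Q .
$$

Since $\mu Q=V$ and $N\bar\sigma^2\le\operatorname{Tr}\Sigma$, this is at most $\mathbb Ef(Y_0)+H$. This proves (2).

Finally, $\theta_i\le\beta/2$ implies $\mathcal Le^{f/\beta}\le\frac{NL}2e^{f/\beta}$. So $\exp(f(X_u)/\beta-NLu/2)$ is a supermartingale. Divide $[0,A]$ into at most $1+NLA$ intervals of length at most $2/(NL)$. On each interval, apply the maximal inequality together with (2) at its left endpoint. A union bound gives (3). ∎

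### A.2 A Lemma on One-Way Passage

Both constructions use the following lemma.

**Lemma 1.** *Let $dZ=a\,du+dM$ on $[0,A]$, where $M$ is a continuous martingale with $d\langle M\rangle\le\varsigma w\,du$, for a constant $\varsigma>0$ and an adapted process $w\in(0,1]$. Let $v,D>0$ satisfy $vD\ge2\varsigma$. Outside an event of probability at most $2(v^2A/\varsigma)e^{-vD/\varsigma}$,*

$$
|M_u-M_{u'}|<\frac v2\int_{u'}^uw+D\qquad\text{for all }u'\le u. \tag{10}
$$

*On every path satisfying (10), the following statements hold.*

*(a) Let $-\infty\le\alpha<\omega$. Suppose that $\min\{Z_{u_0},\omega\}\ge\alpha+D$, and that $a\ge vw$ whenever $u\in[u_0,u_1]$ and $Z_u\in[\alpha,\omega]$. Then*

$$
Z_u\ge\min\Big\{Z_{u_0}+\frac v2\int_{u_0}^uw,\ \omega\Big\}-D\qquad\text{on }[u_0,u_1].
$$

*(b) Let $w\equiv1$, let $z_0<\dots<z_m$ with $Z_0\ge z_0$, and let $I_1,\dots,I_m$ be non-overlapping time intervals in increasing order. Suppose that $a\ge v$ whenever $Z\in\bigcup_j[z_j-D,z_j]$. Suppose also that for each $j\ge1$ the path does not stay in $[z_{j-1}-D,z_j)$ throughout $I_j$. Then $Z_A\ge z_m-D$.*

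*Proof.* Let $\lambda=v/(2\varsigma)$, and let $Y$ be $M-\lambda\langle M\rangle$ minus its running minimum. Put $\varphi(y)=e^{2\lambda y}-1-2\lambda y$. Since $\varphi'(0)=0$, Itô's formula shows that $\varphi(Y)-2\lambda^2\langle M\rangle$ is a local martingale. Stopping at $Y=D$ gives

$$
\mathbb P[\max Y\ge D]\le2\lambda^2\varsigma A/\varphi(D).
$$

Because $2\lambda D\ge2$, we have $\varphi(D)\ge\frac12e^{2\lambda D}$. The same argument for $-M$ completes the proof of (10).

For (a), consider a time $u$ with $Z_u<\omega$, no later than the first visit to $\alpha$ after $u_0$. Let $u'$ be the last time in $[u_0,u]$ with $Z\ge\omega$, or $u_0$ if there is none. By (10), $Z_u>Z_{u'}+\frac v2\int_{u'}^uw-D$. This gives the stated bound. It also gives $Z_u>\alpha$, so $\alpha$ is never visited.

For (b), part (a) shows that once $Z\ge z_j$, the path remains at or above $z_j-D$. Suppose $Z\ge z_{j-1}$ has occurred by the start of $I_j$. The last hypothesis then forces $Z\ge z_j$ at some time in $I_j$. Induction on $j$ finishes the proof. ∎

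### A.3 Proof of Theorem 2

**Upper bound.** Here $\mathfrak a(\Sigma)=0$, $\kappa=1$ and $V=kV(\phi)$, where $V(\phi)$ is the total rise of the shape. The ratio $Q/V$ is a constant multiple of $\tau$, so

$$
H/H_*=1+O_\phi\big(1/\log(L\tau)\big).
$$

The additional term in Theorem 1, divided by $H_*$, is

$$
O_\phi\Big(\frac{\log(NkL\tau)}{Nk\log(L\tau)}\Big)=O_\phi\Big(\frac{\log N}{N}\Big).
$$

The upper bound follows.

**Step 1: Normalization.** Write $\theta$ for the common value of the $\theta_i$. We will construct an $L_0$-smooth loss, where $L_0\ge1$ is an absolute constant. Measure loss in units of $e_0=\frac12\eta_0\sigma^2\max\phi$, time $u$ in units of $L_0/L$, and length in units of $\sqrt{e_0L_0/L}$. The SDE keeps its form, with $\theta=\eta/\max\phi\le1$, and $L$-smoothness becomes $L_0$-smoothness.

**Step 2: Hot and cold windows.** Let $\hat\phi=\phi/\max\phi$. Since $\hat\phi(1)=0$, its downward variation equals $V(\hat\phi)$. Choose $t_1<\dots<t_{2p}$ with

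$$
\sum_{i=1}^p\big(\hat\phi(t_{2i-1})-\hat\phi(t_{2i})\big)>(1-\delta/2)\,V(\hat\phi).
$$

We may assume that the values are positive and alternate strictly in cyclic order:

$$
\hat\phi(t_1)>\hat\phi(t_2)<\hat\phi(t_3)>\dots>\hat\phi(t_{2p})<\hat\phi(t_1).
$$

To arrange this, delete pairs with no fall, merge consecutive pairs with no rise between them, and set $t_{2p}=1$. Then move each even point with value zero leftward to a point with a small positive value.

Fix a small $\varepsilon\in(0,1/3)$. Put $\gamma_j=\hat\phi(t_j)-2\varepsilon$ for odd $j$ and $\gamma_j=\hat\phi(t_j)+2\varepsilon$ for even $j$, and extend this sequence periodically. For small $\varepsilon$ it lies in $(0,1)$ and still alternates.

Let $m=2pk$. By continuity, there are ordered, disjoint $u$-intervals $I_1,\dots,I_m$, each of length at least $c_0L\tau$ with $c_0=c_0(\phi,\delta,\varepsilon)>0$, such that

$$
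\theta\ge\gamma_j+\varepsilon\ \text{ on }I_j\text{ for odd }j,\qquad \theta\le\gamma_j-\varepsilon\ \text{ on }I_j\text{ for even }j.
$$

**Step 3: The loss.** Put

$$
n=N-1,\qquad\Lambda=\frac{\log(L\tau)}{2(1+3\varepsilon)},\qquad D=\varepsilon\Lambda,\qquad z_j=2jD .
$$

For $x=(x_1,y)\in\mathbb R\times\mathbb R^n$, let $z=x_1/\sqrt n$ and $\ell=\frac12\log(1+\|y\|^2/n)$. We define three functions. Every transition below is a rescaled copy of one fixed smooth monotone step.

- The function $\gamma(z)$ passes from $\gamma_j$ to $\gamma_{j+1}$ on $[z_{j-1},z_{j-1}+D]$, for $1\le j\le m$. It is locally constant elsewhere.
- Put $\ell_j=\Lambda$ for odd $j$ and $\ell_j=2D$ for even $j$. Let $E(0)=0$, let $E'=-1$ on $z\le0$, and let $E'=-1-\gamma'\ell_j$ on $[z_{j-1},z_j]$. On $[z_m,z_m+1]$, let $E'$ pass from $-1$ to $1$, and keep it at $1$ afterward.
- The function $\Omega(\ell)$ vanishes for $\ell\le\Lambda+D$. Its derivative passes from $0$ to $1$ on the next unit interval and then stays at $1$.

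The loss is

$$
f(x)=n\Big[\gamma(z)\big(\ell-\Omega(\ell)\big)+3\,\Omega(\ell)+E(z)\Big].
$$

Its Hessian equals the Hessian of the bracket in the variables $(z,y/\sqrt n)$. In these variables, the gradient and Hessian of $\ell$ have operator norm at most one. Also $|\gamma'|=O(1/D)$ and

$$
|\gamma''|\,|\ell-\Omega(\ell)-\ell_j|=O(\Lambda/D^2).
$$

Both are at most one when $L\tau$ is large. Hence $f$ is $L_0$-smooth for an absolute constant $L_0$.

We have $f\ge nE(z)$, with equality at $y=0$. The function $E$ is coercive and decreases on $z\le0$. So $f$ has a global minimizer $x_0$ with $y=0$, $z\ge0$ and $f(x_0)\le0$.

**Step 4: The dynamics.** Put $w=e^{-2\ell}$. Itô's formula gives

$$
d\ell=w\Big[\theta-\big(\gamma+(3-\gamma)\Omega'+2\theta/n\big)(1-w)\Big]du+dM,\qquad d\langle M\rangle\le\frac2n\,w\,du. \tag{11}
$$

The quadratic variation of $z$ grows at rate at most $2/n$. Its drift equals $1$ on every ramp $[z_j-D,z_j]$. On $[z_{j-1},z_j]$ its drift equals

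$$
1-\gamma'(z)\big(\ell-\Omega(\ell)-\ell_j\big). \tag{12}
$$

Apply Lemma 1 with $\varsigma=2/n$ and $v=\varepsilon/2$, to $z$ with weight $1$ and to $\pm\ell$ with weight $w$. Since $\Lambda\ge\frac14\log(L\tau)$, the total failure probability is at most $nA(L\tau)^{-\varepsilon^2n/16}$. Here $A\le kL\tau\max\phi$. With $c=\varepsilon^2/64$ and $N_0,\tau_0$ large, condition (4) makes this at most $(L\tau)^{-cN}$. We work outside the failure event.

For $\ell\ge\Lambda+D+1$, the drift in (11) is at most $-w$. Lemma 1(a), applied to $-\ell$, gives $\ell\le\Lambda+2D+1$ at all times. Thus

$$
w\ge e^{-2}(L\tau)^{-(1+2\varepsilon)/(1+3\varepsilon)} .
$$

The integral of $w$ over half a window is therefore at least a constant times a positive power of $L\tau$. For large $L\tau$, this integral exceeds $\frac2v(\Lambda+2D+1)$.

Suppose that $z$ stays in $[z_{j-1}-D,z_j)$ throughout $I_j$.

- If $j$ is odd, then $\gamma\le\gamma_j$ throughout the window. For $n\ge4/\varepsilon$, the drift in (11) is at least $vw$ whenever $\ell\le\Lambda+D$. By Lemma 1(a), $\ell\ge\Lambda$ on the second half of $I_j$. Hence $\ell-\Omega(\ell)\ge\ell_j$ there, while $\gamma'\le0$.
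- If $j$ is even, then $\gamma\ge\gamma_j$ throughout the window. The drift in (11) is at most $w(w-\varepsilon)$, which is at most $-vw$ whenever $\ell\ge D$. By Lemma 1(a), $\ell\le2D=\ell_j$ on the second half of $I_j$, while $\gamma'\ge0$.

In both cases, (12) shows that $z$ has drift at least $1$ on the second half of $I_j$. By (10), it advances by more than $|I_j|/4-D>3D$. This is impossible inside an interval of length $3D$. Lemma 1(b) now shows that the final value of $z$ is at least $z_m-D$.

**Step 5: The height.** It follows that $f(X_T)-f(x_0)\ge n(E(z_m)-1)$. In each period, the total fall and the total rise of $\gamma$ both equal

$$
\Delta=\sum_{i=1}^p(\gamma_{2i-1}-\gamma_{2i})\ge(1-\delta/2)V(\hat\phi)-4p\varepsilon .
$$

Consequently

$$
E(z_m)=k\Delta(\Lambda-2D)-2mD=k\Lambda\big[(1-2\varepsilon)\Delta-4p\varepsilon\big].
$$

The integer $p$ was fixed before $\varepsilon$. Take $\varepsilon$ small and then $N_0,\tau_0$ large. The height is then at least $(1-\delta)\frac N2\,kV(\hat\phi)\log(L\tau)$. Multiplying by the unit $e_0$ gives $(1-\delta)H_*$. ∎

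### A.4 A Periodic Ratchet in the Plane

**Lemma 2.** *There are $c_1>0$ and smooth $2\pi$-periodic functions $U,\psi,\xi$ on $\mathbb R^2$ such that $\|\nabla\xi\|\le\frac14$ and $\chi=x_1+\xi$ satisfies, at every point,*

$$
\Delta\chi-\nabla U\cdot\nabla\chi=0,\qquad 2\partial_1\partial_2\chi-\nabla(\psi+c_1x_1)\cdot\nabla\chi\ge c_1 .
$$

*Proof.* Integrals in this proof are averages over the torus. Take

$$
k_1=(1,-1),\quad k_2=(3,1),\quad k_3=(-4,0),\qquad q=\sum_{j=1}^3\sin(k_j\cdot x),\qquad p=1+\epsilon q .
$$

Define mean-zero functions by $\Delta\xi_1=-\partial_1q$ and $\Delta\xi_{j+1}=-\operatorname{div}(q\nabla\xi_j)$. The recursion is a bounded operator on the Sobolev space $H^4\subset C^2$. So $\xi=\sum_{j\ge1}\epsilon^j\xi_j$ converges for small $\epsilon$ and gives $\operatorname{div}(p\nabla\chi)=0$. It is smooth by elliptic regularity. The first identity follows with $U=-\log p$.

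We look for $\psi=\sum_{j=1}^3\epsilon^j\psi_j$. For $j\le3$, the coefficient of $\epsilon^j$ in $2\partial_1\partial_2\chi-\nabla\psi\cdot\nabla\chi$ is

$$
2\partial_1\partial_2\xi_j-\sum_{1\le i<j}\nabla\psi_i\cdot\nabla\xi_{j-i}-\partial_1\psi_j .
$$

Inductively, the frequencies of the first two terms are sums of $j$ vectors from $\{\pm k_1,\pm k_2,\pm k_3\}$. The first components of these vectors have absolute values $1,3,4$, and $k_1+k_2+k_3=0$. So a sum of at most three of them has zero first component only if it is the zero vector. We can therefore choose $\psi_j$, with the same frequencies, to cancel every nonconstant term. Uniformly in $x$,

$$
2\partial_1\partial_2\chi-\nabla\psi\cdot\nabla\chi=C(\epsilon)+O(\epsilon^4) \tag{13}
$$

for some constant $C(\epsilon)$.

To find this constant, multiply (13) by $p$ and average. The term with $\psi$ vanishes because $\operatorname{div}(p\nabla\chi)=0$. Let

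$$
\tilde q=2\Delta^{-1}\partial_1\partial_2q=\sum_lr_l\sin(k_l\cdot x),\qquad (r_1,r_2,r_3)=(-1,\tfrac35,0).
$$

Then

$$
C(\epsilon)=\epsilon\int\tilde q\,\Delta\xi+O(\epsilon^4)=-\epsilon^2\int\tilde q\,\partial_1q+\epsilon^3\int q\,\nabla\xi_1\cdot\nabla\tilde q+O(\epsilon^4).
$$

The coefficient of $\epsilon^2$ is zero by parity. We have $\xi_1=\sum_je_j\cos(k_j\cdot x)$ with $(e_1,e_2,e_3)=(\frac12,\frac3{10},-\frac14)$. In the coefficient of $\epsilon^3$, only products involving all three frequencies survive. Each is a product of two sines and one cosine, with average $-\frac14$. Since $k_1\cdot k_2=2$, $k_1\cdot k_3=-4$ and $k_2\cdot k_3=-12$,

$$
\int q\,\nabla\xi_1\cdot\nabla\tilde q=\frac14\sum_{j\ne l}e_jr_l\,k_j\cdot k_l=\frac14\Big(-\frac85+\frac{12}5\Big)=\frac15 .
$$

Fix $\epsilon>0$ so small that $\|\nabla\xi\|\le\frac14$ and the left side of (13) is at least $\epsilon^3/6$. Since $\partial_1\chi\le\frac54$, the choice $c_1=\epsilon^3/14$ works. ∎

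### A.5 Proof of Theorem 3

The upper bound follows from Theorem 1, because $Q$ is proportional to $T$ and all terms other than $\eta_0L\,\mathfrak a(\Sigma)Q$ are $O(\log T)$. For the lower bound, first let $N=2$. Constants in $O(\cdot)$ may depend on everything except $T$.

**Step 1: One LR level.** After a rotation by $45^\circ$, the generator at LR $\eta$ is

$$
\mathcal L_\eta=\eta\,(a\Delta+2b\,\partial_1\partial_2)-\nabla f\cdot\nabla,\qquad a=\tfrac{\eta_0}4(\sigma_1^2+\sigma_2^2),\quad b=\tfrac{\eta_0}4(\sigma_1^2-\sigma_2^2)\in(0,a).
$$

For a level $h>0$, put $r=\sqrt{C_1ah/L}$ and $s=c_1bh/r$. With the functions of Lemma 2, define

$$
P_h(x)=ah\,U(x/r)+bh\,\psi(x/r),\qquad\xi_h(x)=r\,\xi(x/r).
$$

A large absolute constant $C_1$ ensures $\|\nabla^2P_h\|_{\rm op}\le L/2$.

For the loss $P_h+sx_1$, Lemma 2 gives $\mathcal L_h(x_1+\xi_h)\ge s$. Changing the LR from $h$ to $\eta$ changes this expression by at most an absolute constant times $|\eta-h|\,a/r$. So there is $\varepsilon_0>0$, independent of $h$, such that

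$$
\mathcal L_\eta(x_1+\xi_h)\ge s/2\qquad\text{whenever }|\eta/h-1|\le\varepsilon_0. \tag{14}
$$

With the absolute constant $c_2=c_1^2/(4C_1)$, we also have

$$
s^2=\frac{c_1^2Lh}{C_1}\cdot\frac{b^2}a\ge c_2\,\eta_0Lh\,(\sigma_1-\sigma_2)^2. \tag{15}
$$

**Step 2: Joining the levels.** By uniform continuity, choose ordered, non-overlapping intervals $J_1,\dots,J_m\subset[0,1]$ of positive length and levels $h_j>0$ such that

$$
|\phi/h_j-1|\le\varepsilon_0\ \text{ on }J_j,\qquad \sum_jh_j\int_{J_j}\phi\ge\tfrac12\int_0^1\phi^2 .
$$

The corresponding $u$-intervals $I_j$ have lengths $A_j=T\int_{J_j}\phi$. Let $s_j$ be the slope for level $h_j$, and put

$$
z_0=0,\qquad z_j=z_{j-1}+s_jA_j/8,\qquad D=\sqrt T .
$$

Take a smooth partition of unity $\zeta_1,\dots,\zeta_m$ on the $x_1$-axis that passes from $\zeta_j=1$ to $\zeta_{j+1}=1$ inside $[z_j-D,z_j]$. Take a smooth $\omega(x_1)\in[0,1]$ that equals $1$ within distance $2D$ of the set $(-\infty,0]\cup\{z_1,\dots,z_m\}$ and vanishes beyond distance $3D$. Choose these functions with first and second derivatives $O(1/D)$. Define

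$$
f=\sum_j\zeta_jP_{h_j}+\int_0^{x_1}\Big(\sum_j\zeta_js_j-K\omega\Big),\qquad \bar\chi=x_1+\sum_j\zeta_j\xi_{h_j}.
$$

For large $T$ we have $\partial_1\bar\chi\ge\frac12$. The functions $\bar\chi-x_1$, $\nabla\bar\chi$, $\nabla^2\bar\chi$ and $\nabla\sum_j\zeta_jP_{h_j}$ are bounded uniformly in $T$. So we can fix $K>\max_js_j$, independent of $T$, such that wherever $\omega=1$,

$$
\partial_1f<0\qquad\text{and}\qquad\mathcal L_\eta\bar\chi\ge\max_js_j\quad\text{for all }\eta\in[0,\max\phi]. \tag{16}
$$

Then $\|\nabla^2f\|_{\rm op}\le L/2+O(1/D)\le L$ for large $T$.

The loss tends to infinity as $x_1\to-\infty$. It is at least a positive multiple of $T$ on $x_1\ge z_1-3D$, and it is periodic in $x_2$ on the remaining half-plane. Hence it has a global minimizer $x_0$, and $f(x_0)\le f(0)=O(1)$. By (16), the first coordinate of $x_0$ is at least $2D$, so $\bar\chi(x_0)\ge0$.

**Step 3: The climb.** Apply Lemma 1 to $Z=\bar\chi(X)$ with $w\equiv1$, $v=\frac12\min_js_j$ and a constant $\varsigma$ independent of $T$. The failure probability tends to zero. By (16), the drift of $Z$ is at least $v$ on every interval $[z_j-D,z_j]$.

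Suppose that $Z$ stays in $[z_{j-1}-D,z_j)$ throughout $I_j$. Where $\omega=1$, (16) applies. Where $\omega<1$, we have $\zeta_j=1$ locally, and the term $-K\omega$ in $\partial_1f$ only increases the drift of $Z$, so (14) applies. Thus the drift is at least $s_j/2$ throughout $I_j$. By (10), $Z$ advances by more than

$$
s_jA_j/4-D>z_j-z_{j-1}+D,
$$

which is a contradiction.

Lemma 1(b) gives $Z_A\ge z_m-D$. Combining this with (15), for large $T$,

$$
f(X_T)-f(x_0)\ge\sum_j\frac{s_j^2A_j}8-O(\sqrt T)\ge\frac{c_2}{32}\,\eta_0LQ\,(\sigma_1-\sigma_2)^2 .
$$

**Step 4: General dimension.** Pair eigendirection $i$ with eigendirection $N+1-i$. Use the construction above in each plane whose two eigenvalues differ, and add the resulting losses. The sum is $L$-smooth and the heights add. If $\sigma_{\rm med}$ is a median of the $\sigma_i$, then

$$
\sum_{i\le N/2}(\sigma_i-\sigma_{N+1-i})^2\ge\sum_{i=1}^N(\sigma_i-\sigma_{\rm med})^2\ge\mathfrak a(\Sigma).
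$$

A union bound over the planes proves the theorem with $c_*=c_2/32$. ∎

### A.6 Proof of Corollary 1

The schedule vanishes at both ends, so Cauchy–Schwarz gives

$$
V=\tfrac12\int|\eta'|\le\tfrac12\sqrt{T\mathcal E}=k\bar\eta .
$$

Also $Q\le k\tau\bar\eta^2$ and $A\le k\tau\bar\eta$. The expression (1) is increasing in $V$ and $Q$, so

$$
H\le\tfrac14\eta_0N\sigma^2k\bar\eta\,\big[7+\log(1+4\bar\eta L\tau)\big].
$$

The additional term in Theorem 1 is negligible, as in Appendix A.3. This proves the upper bound. The triangular schedule has $\int\eta'^2=\mathcal E$ and $V=k\bar\eta$, so Theorem 2 gives the lower bound. ∎

## Appendix B. Limitations and Scope of Validity

The results concern the SGD diffusion with constant, positive definite covariance. They do not cover discrete SGD, state-dependent noise or the Adam SDE.

The losses in Theorems 2 and 3 are built for the given schedule. They show what any analysis based on smoothness alone must allow. We make no claim that neural network losses behave this way, and the results do not bear on the empirical accuracy of the fitted Opt-Laws.

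Theorem 1 holds for every schedule of bounded variation, but we prove sharpness only in the regimes of Theorems 2 and 3. We have not determined the leading isotropic constant in small fixed dimension or the best constant in the anisotropic term.
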